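# SECOND-ORDER SUBDIFFERENTIAL CALCULUS FOR DEFINABLE FUNCTIONS IS EXACT ALMOST EVERYWHERE WITHOUT REGULARITY OR QUALIFICATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known calculus rules for full and partial second-order subdifferentials rely on surjectivity, nondegeneracy, or a second-order qualification condition combined with lower regularity. We prove that, for semialgebraic or o-minimally definable data in finite dimensions, none of these assumptions is needed outside a lower-dimensional subset of the subdifferential graph. Wherever a multiplier exists outside that subset, the rules for sums, compositions, and marginal functions hold as equalities, for each multiplier separately. On the exceptional subset they remain correct in tangential directions. Two consequences hold at every point. First, the possibly singular linearized optimality system yields a semismooth generalized Jacobian for the proximal mapping of a convex definable function composed with a linear mapping, provided only that multipliers exist. Second, for closed-graph stationary point mappings with tilt perturbations, we characterize the Lipschitz-like property and compute its exact bound. Examples show that neither the exceptional set nor definability can be removed.

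**Key words.** variational analysis, second-order subdifferentials, o-minimal structures, Lagrangian subspaces, degeneracy, semismoothness, stationary point mappings

**AMS subject classifications.** 49J52, 49J53, 90C31, 14P10

## 1 Introduction

This paper concerns the *calculus of second-order subdifferentials*, that is, of coderivatives of subgradient mappings [21]. Their *partial* versions characterize full stability of minimizers [18] and control the Lipschitzian behavior of stationary points. Applications require rules that express these objects through the data of a problem.

Mordukhovich, Nam, and Nhi [22] developed such rules systematically. For a composition $\psi=\varphi\circ g$ with $z=g(x,y)$, their chain rules compare $\partial^2_x\psi(x,y,u)(w)$ with the sets

$$\nabla^2\langle p,g\rangle(x,y)(w,0)+\nabla g(x,y)^*\partial^2\varphi(z,p)\big(\nabla_xg(x,y)w\big),\tag{1.1}$$

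where $p\in\partial\varphi(z)$ is a *multiplier*: $\nabla_xg(x,y)^*p=u$. Equality is proved there under surjectivity, or under reduction and nondegeneracy conditions. Otherwise one gets an upper estimate by the union of (1.1) over all multipliers, subject to two restrictions.

The first is the *second-order qualification condition*

$$\partial^2\varphi(z,p)(0)\cap\ker\nabla g(x,y)^*=\{0\}.\tag{1.2}$$

It can fail on open parts of the graph, for instance when constraints are structurally redundant. The second is *lower regularity* of $\varphi$. As explained in [22], it is imposed because coderivatives are not monotone under inclusion of graphs, so inexact first-order rules cannot be differentiated.

We determine what survives when both restrictions are dropped. All spaces are finite-dimensional, and the data are *definable* in an o-minimal structure. This covers semialgebraic data and, locally, real-analytic data. For $x\in\mathbb R^n$ and $y\in\mathbb R^d$, our main result gives the following.

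> *Let $\varphi$ be lower semicontinuous and $g$ be $\mathcal C^2$, both definable. Outside a subset of $\operatorname{gph}\partial_x\psi$ of dimension less than $n+d$, the set $\partial_x^2\psi(x,y,u)(w)$ equals (1.1) for every multiplier $p$ and every $w$.*

The same theorem covers sums, nonsmooth inner mappings, and marginal functions. The data are *not perturbed*. Multipliers may be nonunique or unbounded on open parts of the graph, and $(z,p)$ may always be a singular point of $\operatorname{gph}\partial\varphi$.

The proof combines two facts. A stratification argument shows that the formal rule generically produces only true normals to the graph. The symmetry of second derivatives shows that it produces enough of them, because linear Lagrangian relations compose without any transversality. A dimension count then forces equality.

Let us place this among earlier results. The exact rules in [22, 23] require nondegeneracy or (1.2); see [13] for a recent analysis of the latter condition. Nondegeneracy is avoided in [20], under metric subregularity and parabolic regularity, but for second subderivatives and graphical derivatives. Drusvyatskiy, Ioffe, and Lewis [10] obtain qualification conditions by perturbing the inner mapping generically, whereas we keep it fixed.

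Our model is the first-order theory of conservative fields of Bolte and Pauwels [5]; see also [6]. Its implicit function theorem [4] assumes invertibility of the linearized system, which is exactly what fails under degeneracy. We borrow several tools:

- the projection formula of [3] and the dimension results of [9, 11];
- the use of limits of tangent spaces as derivatives, due to Gfrerer and Outrata [12];
- the composition of Lagrangian relations, which is classical in microlocal analysis [14, 16].

To our knowledge, the resulting qualification-free calculus is new. It does not give the limiting second-order subdifferential at a prescribed exceptional point, and Section 4 shows that the rules can really fail there.

Section 2 collects preliminaries, and Section 3 proves the calculus rules. Section 4 shows that lower regularity cannot be dropped from the pointwise rules even under (1.2). Section 5 constructs generalized Jacobians of proximal mappings, extending a construction of Han and Sun [15] beyond polyhedra. Section 6 treats stationary point mappings, and Section 7 contains concluding remarks.

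Throughout, $X=\mathbb R^n$ and $Y=\mathbb R^d$, where $d=0$ is allowed. All norms are Euclidean, $\overline{\mathbb R}:=(-\infty,\infty]$, and l.s.c. means lower semicontinuous. Statement numbers in [22] refer to its preprint version.

## 2 Basic Constructions and Preliminary Results

We follow [21, 24]. The limiting normal cone $N(a;\Omega)$ consists of the limits of regular normals to $\Omega$ at points $a_k\to a$ of $\Omega$, and $\partial f$ is the limiting subdifferential. The *coderivative* of $F\colon X\times Y\rightrightarrows X$ at $a=(x,y,u)\in\operatorname{gph}F$ is

$$D^*F(a)(w):=\big\{(x^*,y^*)\ \big|\ (x^*,y^*,-w)\in N(a;\operatorname{gph}F)\big\}.$$

For $\psi\colon X\times Y\to\overline{\mathbb R}$, put $\partial_x\psi(x,y):=\partial\psi(\cdot,y)(x)$. The *partial second-order subdifferential* is $\partial_x^2\psi:=D^*\partial_x\psi$. For $d=0$ it is the full one, $\partial^2\psi$.

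Fix an o-minimal structure over the real field, and put $\dim\emptyset:=-\infty$. We use the following standard facts [7, 8].

**(D1)** Sets described by first-order formulas in definable data are definable. This includes the constructions above and Clarke Jacobians. Nonempty-valued definable multifunctions have definable selections. Each point in the closure of a definable set is the limit of a definable curve in that set.

**(D2)** A definable mapping on a definable $\mathcal C^1$ manifold is $\mathcal C^1$ outside a closed definable subset of smaller dimension. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.

**(D3)** Dimension does not increase under definable mappings or closure, and it is additive over fibers of constant dimension. A definable subset of full dimension in a definable manifold has nonempty relative interior. The critical values of a definable $\mathcal C^1$ mapping into $\mathbb R^d$ form a set of dimension less than $d$.

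**(D4)** Every definable set $\Omega$ has a *Whitney stratification* compatible with any given finite family of definable subsets. This is a finite partition into definable $\mathcal C^1$ manifolds with two properties. The frontier in $\Omega$ of each stratum is a union of strata of smaller dimension. If $a_k\in M'$ converge to $a\in M$ and $T_{M'}(a_k)\to T$, then $T\supset T_M(a)$.

In particular, strata of maximal dimension are open in $\Omega$.

A subspace $L\subset\mathbb R^m\times\mathbb R^m$ is *Lagrangian* if $\dim L=m$ and $\langle q,v'\rangle=\langle q',v\rangle$ for all $(v,q),(v',q')\in L$. It then contains every pair $(v,q)$ satisfying this identity for all $(v',q')\in L$. The Lagrangian subspaces are exactly the sets

$$\{(v,Wv+\nu)\mid v\in D,\ \nu\in D^\perp\}\tag{2.1}$$

with $D$ a subspace and $W$ symmetric. The next lemma is classical [14]. Note that it has no rank assumption.

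**Lemma 2.1 (composition of Lagrangian subspaces).** *Let $L\subset\mathbb R^m\times\mathbb R^m$ be Lagrangian, let $A\colon X\times\mathbb R^k\to\mathbb R^m$ be linear, and let $H$ be a symmetric operator on $X\times\mathbb R^k$. Then*

$$L':=\big\{(w,x^*)\ \big|\ \exists\,\sigma,q:\ (A(w,\sigma),q)\in L,\ \ (x^*,0)=H(w,\sigma)+A^*q\big\}$$

*is Lagrangian in $X\times X$.*

**Proof.** Let $k=0$ and write $L$ as in (2.1). Since $A^*(D^\perp)=(A^{-1}D)^\perp$, the set $L'$ has the form (2.1) with the subspace $A^{-1}D$ and the operator $H+A^*WA$.

For general $k$, this argument gives a Lagrangian subspace $L_1$ over $X\times\mathbb R^k$. Interchanging the two components preserves the Lagrangian property. To obtain $L'$, interchange the components of $L_1$, apply the case $k=0$ with the mapping $x^*\mapsto(x^*,0)$ and zero operator, and interchange them again. $\triangle$

The next two lemmas relate normals, strata, and curves; compare [3, 5].

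**Lemma 2.2 (normals to stratified sets).** *If $M$ is a stratum of a Whitney stratification of $\Omega$ and $a\in M$, then $N(a;\Omega)\subset T_M(a)^\perp$. Hence every definable $\mathcal C^1$ curve in $\Omega$ satisfies $\dot a(t)\perp N(a(t);\Omega)$ for all but finitely many $t$.*

**Proof.** A regular normal at $a_k\in M'$ is orthogonal to $T_{M'}(a_k)$. Pass to the limit along a subsequence and use (D4). For the second claim, note that a definable curve changes strata only finitely many times. $\triangle$

**Lemma 2.3 (from curves to strata).** *Let $\Omega\subset\mathbb R^N$ and $\mathcal E\colon\Omega\rightrightarrows\mathbb R^N$ be definable. Suppose that every definable $\mathcal C^1$ curve in $\Omega$ satisfies $\dot a(t)\perp\mathcal E(a(t))$ for all but finitely many $t$. Then $\Omega$ has a finite partition into definable $\mathcal C^1$ manifolds $M$ such that $\mathcal E(a)\subset T_M(a)^\perp$ for all $a\in M$.*

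**Proof.** Let $M\subset\Omega$ be a definable $\mathcal C^1$ manifold, and let $B$ be the set of its points where the inclusion fails. Suppose that $\dim B=\dim M$. By (D1)–(D3), on some open subset of $M$ there is a continuous selection $e(a)\in\mathcal E(a)\setminus T_M(a)^\perp$. Choose a definable $\mathcal C^1$ curve in this subset with $\langle e(a(0)),\dot a(0)\rangle\ne0$. The inequality persists for small $t$, which is a contradiction.

Thus $\dim\operatorname{cl}B<\dim M$, and $M\setminus\operatorname{cl}B$ has the required property. Induction on dimension completes the proof. $\triangle$

The dimension statements in the next lemma go back to [9, 11].

**Lemma 2.4 (subdifferential graphs).** *Let $f\colon\mathbb R^m\to\overline{\mathbb R}$ be l.s.c. and definable. Then $\operatorname{gph}\partial f$ has dimension $m$ near each of its points. Wherever it is locally a $\mathcal C^1$ manifold, its tangent spaces are Lagrangian.*

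**Proof.** By the projection formula [3], $\operatorname{dom}f$ has a finite partition into definable $\mathcal C^2$ manifolds $M_j$ such that $f|_{M_j}$ is $\mathcal C^2$ and

$$\operatorname{gph}\partial f\subset\bigcup_j\big\{(z,p)\ \big|\ z\in M_j,\ \ p-\nabla(f|_{M_j})(z)\perp T_{M_j}(z)\big\}.$$

Each set on the right is an $m$-dimensional $\mathcal C^1$ manifold with Lagrangian tangent spaces. Hence $\dim\operatorname{gph}\partial f\le m$.

Pairs $(z,p)$ with $p$ a proximal subgradient are dense in the graph [24, Corollary 8.47]. For such a pair and large $r$, the point $z$ is the unique minimizer of $f-\langle p,\cdot\rangle+r\|\cdot-z\|^2$ on a small closed ball. After subtracting $\langle e,\cdot\rangle$, the minimizers $z_e$ tend to $z$ as $e\to0$, and $p+e-2r(z_e-z)\in\partial f(z_e)$. Thus $(z',p')\mapsto p'+2rz'$ maps each neighborhood of $(z,p)$ in the graph onto a set with nonempty interior. This proves the dimension claim.

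Finally, any part of the graph that is a manifold coincides locally, on a dense subset, with one of the manifolds above. Continuity of tangent spaces gives the last assertion. $\triangle$

Let $\varphi\colon\mathbb R^m\times Y\to\overline{\mathbb R}$. The graph of $\partial_z^2\varphi(z,y,p)$ consists of the triples $(v,q,\eta)$ with $(q,\eta)\in\partial_z^2\varphi(z,y,p)(v)$. We call a linear subspace of this graph a *Hessian subspace* if its projection to the $(v,q)$-components is Lagrangian.

**Proposition 2.5 (existence of Hessian subspaces).** *Let $\varphi$ be definable and l.s.c. in $z$. There is a definable set $Y_0\subset Y$ with $\dim Y_0<d$ such that a Hessian subspace exists at every $(z,y,p)\in\operatorname{gph}\partial_z\varphi$ with $y\notin Y_0$. For $d=0$, one exists at every point.*

**Proof.** Take a Whitney stratification of $G:=\operatorname{gph}\partial_z\varphi$. Let $Y_0$ be the set of critical values of $(z,y,p)\mapsto y$ on the strata. By Lemma 2.4, $\dim G\le m+d$.

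Fix $a=(z,y,p)\in G$ with $y\notin Y_0$. Each nonempty slice of a stratum $M'$ over $y$ is a manifold of dimension $\dim M'-d$. By Lemma 2.4, there are points $a_k\to a$ over $y$ in strata of dimension $m+d$.

Near $a_k$ the set $G$ is a manifold, so $E_k:=\operatorname{gph}\partial_z^2\varphi(a_k)$ is an $m$-dimensional subspace. Its slice over $y$ is also a manifold near $a_k$, with a Lagrangian tangent space $L_k$. If $(v,q,\eta)\in E_k$, then $\langle q,\dot z\rangle=\langle v,\dot p\rangle$ for all $(\dot z,\dot p)\in L_k$. Hence $(v,q)\in L_k$.

Along a subsequence, $E_k\to E$ and $L_k\to L$. Then $\dim E=m$, the subspace $E$ lies in $\operatorname{gph}\partial_z^2\varphi(a)$, and it projects into the Lagrangian subspace $L$.

Suppose that $(0,0,\eta)\in E$, and let $M$ be the stratum containing $a$. By Lemma 2.2, $\eta$ is orthogonal to the projection of $T_M(a)$ to $Y$, which is all of $Y$. Thus $\eta=0$. The projection is therefore injective on $E$ and maps it onto $L$. $\triangle$

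## 3 Second-Order Calculus without Qualification Conditions

We treat all operations in a single format, with an auxiliary variable $s\in\mathbb R^k$ and $k=0$ allowed. For $i=1,\dots,l$, our *standing assumptions* are:

- $\varphi_i\colon\mathbb R^{m_i}\times Y\to\overline{\mathbb R}$ is definable and l.s.c. in its first variable;
- $g_i\colon O\to\mathbb R^{m_i}$ is definable and $\mathcal C^2$ on a definable open set $O\subset X\times Y\times\mathbb R^k$.

The *multiplier set* $\Lambda(a)$ at $a=(x,y,u)$ consists of all $\lambda=(s,p_1,\dots,p_l)$ such that, with $z_i:=g_i(x,y,s)$,

$$p_i\in\partial_z\varphi_i(z_i,y),\qquad\sum_i\nabla_xg_i(x,y,s)^*p_i=u,\qquad\sum_i\nabla_sg_i(x,y,s)^*p_i=0.\tag{3.1}$$

Given $\lambda\in\Lambda(a)$, let $H$ be the Hessian of $\sum_i\langle p_i,g_i\rangle$ with respect to $(x,y,s)$. The *formal second-order rule* $R(a,\lambda)$ is the set of triples $(w,x^*,y^*)$ for which there are $\sigma,q_i,\eta_i$ such that, with $\xi:=(w,0,\sigma)$,

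$$\begin{aligned}&(q_i,\eta_i)\in\partial_z^2\varphi_i(z_i,y,p_i)(\nabla g_i\,\xi),\quad i=1,\dots,l,\\&(x^*,y^*,0)=H\xi+\sum_i\big[\nabla g_i^*q_i+(0,\eta_i,0)\big].\end{aligned}\tag{3.2}$$

Given Hessian subspaces $E_i$ at $(z_i,y,p_i)$, we may replace the first line of (3.2) by $(\nabla g_i\,\xi,q_i,\eta_i)\in E_i$. This defines a *linear* subspace $R_E(a,\lambda)\subset R(a,\lambda)$.

The first theorem has no exceptional points.

**Theorem 3.1 (tangential exactness of the formal rule).** *Under the standing assumptions the following hold.*

**(i)** *Every definable subset of $\operatorname{dom}\Lambda$ has a finite partition into definable $\mathcal C^1$ manifolds $M$ such that*

$$\langle x^*,\dot x\rangle+\langle y^*,\dot y\rangle=\langle w,\dot u\rangle\tag{3.3}$$

*for all $a\in M$, $\lambda\in\Lambda(a)$, $(w,x^*,y^*)\in R(a,\lambda)$, and $(\dot x,\dot y,\dot u)\in T_M(a)$.*

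**(ii)** *For any choice of Hessian subspaces, the projection of $R_E(a,\lambda)$ to the $(w,x^*)$-components is Lagrangian. In particular, $\dim R_E(a,\lambda)\ge n$.*

**(iii)** *For every $y$, the set $\{(x,u)\mid\Lambda(x,y,u)\ne\emptyset\}$ has dimension at most $n$.*

**Proof.** By Lemma 2.3, it suffices for (i) to verify (3.3) along a definable $\mathcal C^1$ curve $a(t)$ for all but finitely many $t$. Suppose this fails. Then it fails on an interval, where we can choose $\lambda(t)$ and a violating solution of (3.2) definably.

After shrinking the interval, $\lambda(t)$ is $\mathcal C^1$. Lemma 2.2, applied to the curves $(z_i(t),y(t),p_i(t))$ in $\operatorname{gph}\partial_z\varphi_i$, then gives, for all but finitely many $t$,

$$\langle q_i,\dot z_i\rangle+\langle\eta_i,\dot y\rangle=\langle\nabla g_i\,\xi,\dot p_i\rangle.\tag{3.4}$$

Put $\theta:=(x,y,s)$, so that $\dot z_i=\nabla g_i\dot\theta$. By (3.1), $\sum_i\nabla g_i^*p_i=(u,\rho,0)$ for some $\rho(t)\in Y$. Differentiation yields

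$$H\dot\theta+\sum_i\nabla g_i^*\dot p_i=(\dot u,\dot\rho,0).$$

Pair the second line of (3.2) with $\dot\theta$. Using (3.4) and the symmetry of $H$, we get

$$\begin{aligned}\langle x^*,\dot x\rangle+\langle y^*,\dot y\rangle&=\langle H\xi,\dot\theta\rangle+\sum_i\big[\langle q_i,\dot z_i\rangle+\langle\eta_i,\dot y\rangle\big]\\&=\Big\langle\xi,\ H\dot\theta+\sum_i\nabla g_i^*\dot p_i\Big\rangle=\langle w,\dot u\rangle.\end{aligned}$$

This contradiction proves (i).

For (ii), let $L$ be the product of the Lagrangian projections of the $E_i$. Apply Lemma 2.1 to $L$, the Jacobian of $(g_1,\dots,g_l)$ in $(x,s)$, and the $(x,s)$-block of $H$. The resulting subspace $L'$ is exactly the projection of $R_E(a,\lambda)$, because the $y$-component of (3.2) merely defines $y^*$.

For (iii), freeze $y$ and apply (i) and (ii) with $d=0$. Hessian subspaces then exist everywhere by Proposition 2.5. Thus each tangent space of the partition is annihilated by an $n$-dimensional subspace of $X\times X$. $\triangle$

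Now we are ready for the main result. It assumes no relation between $F$ and the data, apart from the existence of a multiplier at the point considered. This is how it avoids the lack of monotonicity of coderivatives.

**Theorem 3.2 (exact second-order calculus almost everywhere).** *Under the standing assumptions, let $F\colon X\times Y\rightrightarrows X$ be definable with $\dim\operatorname{gph}F(\cdot,y)\le n$ for all $y$. There is a definable set $\Sigma\subset\operatorname{gph}F$ with $\dim\Sigma<n+d$ such that the following hold at every $a\in\operatorname{gph}F\setminus\Sigma$.*

**(i)** *Near $a$, the set $\operatorname{gph}F$ is a $\mathcal C^1$ manifold of dimension $n+d$.*

**(ii)** *For every $\lambda\in\Lambda(a)$, Hessian subspaces $E_i$ exist, and every choice of them gives*

$$\operatorname{gph}D^*F(a)=R(a,\lambda)=R_E(a,\lambda).\tag{3.5}$$

**Proof.** Put $\Gamma:=\operatorname{gph}F$, so that $\dim\Gamma\le n+d$. Let $Y_0$ be the union of the exceptional sets given by Proposition 2.5 for $\varphi_1,\dots,\varphi_l$. The part of $\Gamma$ over $Y_0$ has dimension less than $n+d$.

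Take a Whitney stratification of $\Gamma$ compatible with this part and with the partition of $\Gamma\cap\operatorname{dom}\Lambda$ from Theorem 3.1(i). Let $\Sigma$ be the union of the strata of dimension less than $n+d$.

If $a\notin\Sigma$, its stratum $M$ is open in $\Gamma$, which proves (i). Consequently $\operatorname{gph}D^*F(a)$ is the space of triples satisfying (3.3) on $T_M(a)$. Its dimension is $(2n+d)-(n+d)=n$.

Let $\lambda\in\Lambda(a)$. Since $y\notin Y_0$, Hessian subspaces exist. Theorem 3.1(i) gives

$$R_E(a,\lambda)\subset R(a,\lambda)\subset\operatorname{gph}D^*F(a).$$

By Theorem 3.1(ii), the subspace on the left has dimension at least $n$. Both inclusions are therefore equalities. $\triangle$

The set $\Sigma$ has zero $(n+d)$-dimensional Hausdorff measure. When $d=0$ and $F=\partial\psi$ with $\psi$ l.s.c., it is also nowhere dense in the graph, by Lemma 2.4.

**Corollary 3.3 (sum, chain, and marginal rules).** *Let all data below be definable, and let all extended-real-valued functions be l.s.c. in the variables other than $y$. Each of the following formulas holds for all $w\in X$ and all $(x,y,u)\in\operatorname{gph}\partial_x\psi$ outside a definable set of dimension less than $n+d$.*

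**(i)** *Let $\psi=\varphi_1+\varphi_2$. For every decomposition $u=u_1+u_2$ with $u_i\in\partial_x\varphi_i(x,y)$,*

$$\partial_x^2\psi(x,y,u)(w)=\partial_x^2\varphi_1(x,y,u_1)(w)+\partial_x^2\varphi_2(x,y,u_2)(w).$$

**(ii)** *Let $\psi=\varphi\circ g$ with $g\in\mathcal C^2$. Then $\partial_x^2\psi(x,y,u)(w)$ equals (1.1) for every multiplier $p$.*

**(iii)** *Let $\psi=\varphi\circ h$ with $h$ continuous, and let $\iota(x,s,y)$ be the indicator function of the set $\{s=h(x,y)\}$. For $s=h(x,y)$ and every $p\in\partial\varphi(s)$ with $(u,-p)\in\partial_{(x,s)}\iota(x,s,y)$,*

$$\begin{aligned}\partial_x^2\psi(x,y,u)(w)=\big\{(x^*,y^*)\ \big|\ &\exists\,\sigma,\ \exists\,q\in\partial^2\varphi(s,p)(\sigma):\\&(x^*,-q,y^*)\in\partial^2_{(x,s)}\iota\big((x,s),y,(u,-p)\big)(w,\sigma)\big\}.\end{aligned}$$

**(iv)** *Let $\psi(x,y)=\inf_s\varphi(x,s,y)$, and assume that $\psi$ is l.s.c. in $x$ and never $-\infty$. For every $s$ with $(u,0)\in\partial_{(x,s)}\varphi(x,s,y)$,*

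$$\partial_x^2\psi(x,y,u)(w)=\big\{(x^*,y^*)\ \big|\ \exists\,\sigma:\ (x^*,0,y^*)\in\partial^2_{(x,s)}\varphi\big((x,s),y,(u,0)\big)(w,\sigma)\big\}.$$

**Proof.** By Lemma 2.4, Theorem 3.2 applies to $F=\partial_x\psi$. Take $g_1=g_2=x$ in (i) and $g_1=g$ in (ii). In (iii), take the outer functions $\iota,\varphi$ and the inner mappings $(x,s)$ and $s$. In (iv), take $g_1=(x,s)$. $\triangle$

First-order qualification conditions enter only if one wants to guarantee that multipliers exist.

**Example 3.4 (arbitrary inequality systems).** Let $C=\{x\mid g_j(x)\le0,\ j=1,\dots,m\}$ with definable $\mathcal C^2$ functions $g_j$. Let $p$ be a multiplier for $u\in N(x;C)$, and take any index set $I$ with

$$\{j\mid p_j>0\}\subset I\subset\{j\mid g_j(x)=0\}.$$

The pairs $(v,q)$ with $v_j=0$ for $j\in I$ and $q_j=0$ for $j\notin I$ form a Hessian subspace of $\delta_{\mathbb R^m_-}$ at $(g(x),p)$. Hence, outside a nowhere dense subset of the normal cone graph,

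$$\partial^2\delta_C(x,u)(w)=\nabla^2\langle p,g\rangle(x)w+\operatorname{span}\{\nabla g_j(x)\mid j\in I\}$$

if $w\perp\nabla g_j(x)$ for all $j\in I$, and the left-hand side is empty otherwise. At such points the span and the reduced Hessian are thus *independent of $p$ and $I$*. No rank condition has been imposed.

## 4 Limits of the Second-Order Calculus

We first show that the exceptional set cannot be removed, even under (1.2). Lower regularity is therefore essential in the pointwise rules of [22].

**Example 4.1 (failure under the second-order qualification condition).** Consider the locally Lipschitzian semialgebraic function

$$\varphi(z_1,z_2):=\min_{|t|\le1}\Big\{tz_1+\tfrac12(t^2-1)z_2^2\Big\}.$$

For $z\ne0$ the minimizer $t$ is unique, and $\nabla\varphi(z)=(t,(t^2-1)z_2)$. There are no regular subgradients at the origin, and $\partial\varphi(0)=[-1,1]\times\{0\}$. Hence

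$$G:=\operatorname{gph}\partial\varphi=\big\{(z,p)\ \big|\ -z_1-p_1z_2^2\in N(p_1;[-1,1]),\ \ p_2=(p_1^2-1)z_2\big\}.$$

Put $\bar p=(1,0)$. The diffeomorphism

$$(z,p)\mapsto\big(z_1+p_1z_2^2,\ z_2,\ p_1,\ p_2-(p_1^2-1)z_2\big)$$

fixes $(0,\bar p)$ and has identity derivative there. It maps $G$ locally onto $\{(z,p)\mid(z_1,p_1)\in C,\ p_2=0\}$, where

$$C=(\mathbb R_-\times\{1\})\cup(\{0\}\times(-\infty,1]).$$

The normal cone $N_0$ to $C$ at $(0,1)$ is the union of $\mathbb R_+^2$ and the two axes. Therefore

$$\partial^2\varphi(0,\bar p)(w)=\begin{cases}\{0\}\times\{0\},&w_1>0,\\ \mathbb R\times\{0\},&w_1=0,\\ \mathbb R_+\times\{0\},&w_1<0.\end{cases}$$

Let $g(x)=(x,0)$ and $(\bar x,\bar u)=(0,1)$. The unique multiplier is $\bar p$, and (1.2) holds. For $w=1$, formula (1.1) gives $\{0\}$. However, $(\varphi\circ g)(x)=-|x|$, whose subdifferential graph near $(0,1)$ is $\mathbb R_-\times\{1\}$. Thus

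$$\partial^2(\varphi\circ g)(0,1)(1)=\mathbb R_+\not\subset\{0\}.$$

The same calculation refutes the pointwise sum rule for $\varphi+\delta_{\mathbb R\times\{0\}}$ under its second-order qualification condition.

The failure also occurs for sets. Let $\Theta=\operatorname{epi}\varphi$. Near $(0,(1,0,-1))$, the graph of $N(\cdot;\Theta)$ is the image of $G\times(0,\infty)$ under the smooth embedding

$$(z,p,\mu)\mapsto\big(z,\ p_1z_1+\tfrac12(p_1^2-1)z_2^2,\ \mu p,\ -\mu\big).$$

Its coderivative at that point therefore maps $w\in\mathbb R^3$ to

$$\{(q_1,0,q_3)\mid(q_1+q_3,-w_1)\in N_0\}$$

if $w_3=w_1$, and to $\emptyset$ otherwise.

Take $g(x_1,x_2)=(x_1,0,x_2)$, $\bar x=0$, and $\bar u=(1,-1)$. The multiplier is unique, and both the first-order and the second-order qualification conditions hold. For $w=(1,1)$, formula (1.1) gives the line $\{x_1^*+x_2^*=0\}$. The true coderivative for $g^{-1}(\Theta)=\{x_2\ge-|x_1|\}$ gives the half-plane $\{x_1^*+x_2^*\ge0\}$. Hence [22, Proposition 5.4], which is stated for locally closed $\Theta$, needs the normal regularity implicit in its proof.

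**Example 4.2 (failure without definability).** Let $K\subset[0,1]$ be a Cantor set of positive measure. Choose $g\in\mathcal C^\infty(\mathbb R)$ that vanishes on $K$ and has a simple zero in each bounded complementary interval. Put $\varphi(z)=\max\{z,0\}$ and $\psi=\varphi\circ g$.

At $x\in K$ we have $g'(x)=g''(x)=0$, so (1.1) with $w=0$ equals $\{0\}$ for every multiplier. Each simple zero produces a vertical segment in $\operatorname{gph}\partial\psi$, and these segments accumulate at $(x,0)$. Thus $\partial^2\psi(x,0)(0)=\mathbb R$. The chain rule fails on $K\times\{0\}$, which has positive length.

## 5 Generalized Jacobians of Composite Proximal Mappings

For convex functions, the argument of Section 3 gives conclusions at every point. Let $\varphi\colon\mathbb R^m\to\overline{\mathbb R}$ be proper, l.s.c., convex, and definable, and let $A\colon X\to\mathbb R^m$ be linear. Assume that $f:=\varphi\circ A$ is proper and that

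$$\partial f(x)=A^*\partial\varphi(Ax)\quad\text{for all }x.\tag{5.1}$$

This holds, in particular, if the range of $A$ meets $\operatorname{ri}\operatorname{dom}\varphi$.

Denote by $P$ and $P_\varphi$ the proximal mappings of $f$ and $\varphi$, and by $\partial_C$ the Clarke Jacobian. Given $\zeta\in X$ and $x=P(\zeta)$, choose *any* $p\in\partial\varphi(Ax)$ with $A^*p=\zeta-x$ and *any* $V\in\partial_CP_\varphi(Ax+p)$. The linearized optimality system is

$$w+A^*q=h,\qquad Aw=V(Aw+q).\tag{5.2}$$

Under degeneracy it may be singular. For projections onto polyhedra, Han and Sun [15] showed that suitable systems of this kind still give usable Jacobians; see also [19].

**Theorem 5.1 (generalized Jacobians without nondegeneracy).** *In this setting the following hold.*

**(i)** *System (5.2) is solvable for every $h$, and all its solutions have the same component $w=Jh$. The matrix $J$ is symmetric with $0\preceq J\preceq I$. Denote by $\mathcal J(\zeta)$ the set of all such matrices.*

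**(ii)** *We have $\mathcal J(\zeta)=\{\nabla P(\zeta)\}$ outside a definable set of dimension less than $n$.*

**(iii)** *At every $\bar\zeta\in X$,*

$$\sup_{J\in\mathcal J(\zeta)}\big\|P(\zeta)-P(\bar\zeta)-J(\zeta-\bar\zeta)\big\|=o(\|\zeta-\bar\zeta\|)\quad\text{as }\zeta\to\bar\zeta.$$

*If $\varphi$ is semialgebraic, the error is $O(\|\zeta-\bar\zeta\|^{1+\gamma})$ for some $\gamma>0$.*

**(iv)** *At every $(x,u)\in\operatorname{gph}\partial f$, the inclusion $x^*\in\partial^2f(x,u)(w)$ implies that*

$$w=J(w+x^*)\quad\text{for some }J\in\operatorname{conv}\operatorname*{Lim\,sup}_{\zeta\to x+u}\mathcal J(\zeta).$$

**Proof.** The mapping $P_\varphi$ is a nonexpansive gradient of a convex function. Hence $V$ is symmetric with $0\preceq V\preceq I$, and $L:=\{(v,q)\mid v=V(v+q)\}$ is a monotone Lagrangian subspace.

By Lemma 2.1, $L':=\{(w,A^*q)\mid(Aw,q)\in L\}$ is Lagrangian, and it is clearly monotone. The mapping $(w,u)\mapsto w+u$ is injective on $L'$ by monotonicity, hence bijective onto $X$. Thus $L'=\{(Jh,h-Jh)\mid h\in X\}$ for some matrix $J$. The Lagrangian property gives $J=J^*$, and monotonicity gives $J^2\preceq J$. This proves (i).

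Next let $\zeta(t)$ and $J(t)\in\mathcal J(\zeta(t))$ be definable curves. We claim that

$$\frac d{dt}P(\zeta(t))=J(t)\dot\zeta(t)\quad\text{for all but finitely many }t.\tag{5.3}$$

Choose the corresponding $p(t)$ and $V(t)$ definably. Put $x=P(\zeta)$ and $c=Ax+p$, so that $Ax=P_\varphi(c)$. By [24, Theorem 9.62], $(V^*e,-e)$ lies in the convex hull of $N((c,Ax);\operatorname{gph}P_\varphi)$ for every $e$. Lemma 2.2 therefore yields $A\dot x=V(A\dot x+\dot p)$ for all but finitely many $t$. Since also $\dot x+A^*\dot p=\dot\zeta$, the pair $(\dot x,\dot p)$ solves (5.2) with $h=\dot\zeta$. This proves (5.3).

If (ii) failed, there would be an open set on which $P$ is $\mathcal C^1$ and $\mathcal J$ has a continuous definable selection different from $\nabla P$. This contradicts (5.3) along a suitable segment.

For (iii) we use a curve argument as in [2, 6]. If the claim fails, there are $\varepsilon>0$ and definable curves $\zeta(t)$, $J(t)$ with $\|\zeta(t)-\bar\zeta\|=t$ whose error is at least $\varepsilon t$ for all small $t>0$. By (D2), $(\zeta(t)-\bar\zeta)/t\to h$ and $J(t)\to J$ for some $h$ and $J$. The derivative $\dot\zeta(t)$ has a limit as well, which must be $h$. By (5.3),

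$$\big(P(\zeta(t))-P(\bar\zeta)\big)/t\to Jh.$$

The error is thus $o(t)$, a contradiction. In the semialgebraic case, the largest relative error on the sphere of radius $t$ is a semialgebraic function tending to zero, so it is $O(t^\gamma)$.

For (iv), a linear change of variables in the graph turns $x^*\in\partial^2f(x,u)(w)$ into

$$-w\in D^*P(x+u)(-w-x^*).$$

By [24, Theorems 9.61 and 9.62], $D^*P(x+u)(e)$ lies in the convex hull of the limits of $\nabla P(\zeta)^*e$, where $\zeta\to x+u$ may avoid any prescribed null set. It remains to use (ii). $\triangle$

The theorem applies, for example, to the projection onto any spectrahedron with a Slater point. One multiplier and one Clarke Jacobian element of the projection onto the semidefinite cone suffice to compute $J$.

**Corollary 5.2 (Newton's method without nondegeneracy).** *In the same setting, let $\bar x$ minimize $\vartheta+f$, where $\vartheta\in\mathcal C^2$ and $0\prec\nabla^2\vartheta(\bar x)\prec2I$. Put $\zeta(x)=x-\nabla\vartheta(x)$. Then the iteration*

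$$x_{j+1}=x_j-\big[I-J_j\nabla\zeta(x_j)\big]^{-1}\big(x_j-P(\zeta(x_j))\big),\qquad J_j\in\mathcal J(\zeta(x_j)),$$

*is well defined near $\bar x$ and converges locally superlinearly for every choice of $J_j$.*

The upper bound on the Hessian is achieved by scaling the objective.

**Proof.** Near $\bar x$ we have $\|\nabla\zeta\|\le c<1$, so the inverses exist and are bounded. Since $\bar x=P(\zeta(\bar x))$,

$$x_{j+1}-\bar x=\big[I-J_j\nabla\zeta(x_j)\big]^{-1}\big(P(\zeta(x_j))-P(\zeta(\bar x))-J_j\nabla\zeta(x_j)(x_j-\bar x)\big).$$

By Theorem 5.1(iii), the right-hand side is $o(\|x_j-\bar x\|)$. $\triangle$

## 6 Sensitivity and Lipschitzian Stability of Stationary Points

Return to the standing assumptions of Section 3, and consider the *stationary point mapping*

$$S(v,y):=\{x\in X\mid\Lambda(x,y,v)\ne\emptyset\}.\tag{6.1}$$

This format includes Karush–Kuhn–Tucker points of composite problems. It also includes the tilted version of the mapping studied in [22, Section 6],

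$$S(v,y)=\{x\mid v\in\partial_x\psi_0(x,y)+\partial_x\psi(x,y)\},$$

where both terms may be nonsmooth and nonconvex. In that case, $(w,x^*,y^*)\in R(a,\lambda)$ is the *adjoint inclusion*

$$(x^*,y^*)\in\partial_x^2\psi_0(x,y,u_1)(w)+\partial_x^2\psi(x,y,u_2)(w),\qquad u_1+u_2=v.$$

Put $\Gamma:=\operatorname{dom}\Lambda$. By Theorem 3.1(iii), Theorem 3.2 applies to the mapping with graph $\Gamma$. Let $\Sigma$ be the corresponding exceptional set.

We first show that the adjoint inclusion computes derivatives even when degeneracy persists for all parameters.

**Theorem 6.1 (implicit differentiation without nondegeneracy).** *Under the standing assumptions the following hold.*

**(i)** *Let $\chi(y)\in S(0,y)$ be a definable selection on an open set. For all $y$ outside a set of dimension less than $d$, the mapping $\chi$ is differentiable at $y$, and for $a=(\chi(y),y,0)$ and every $\lambda\in\Lambda(a)$,*

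$$(w,x^*,y^*)\in R(a,\lambda)\ \Longrightarrow\ \nabla\chi(y)^*x^*=-y^*.$$

*If, moreover, $x^*=0$ forces $w=0$ in $R(a,\lambda)$, then the inclusion is solvable for every $x^*$.*

**(ii)** *For all $(v,y)$ outside a set of dimension less than $n+d$, the mapping $S$ has a single-valued $\mathcal C^1$ localization $\chi$ around each $x\in S(v,y)$. For every multiplier $\lambda$ at $a=(x,y,v)$ and every $x^*$, there is exactly one pair $(w,y^*)$ with $(w,x^*,y^*)\in R(a,\lambda)$, and $\nabla\chi(v,y)^*x^*=(w,-y^*)$.*

**Proof.** For (i), apply Theorem 3.1(i) to the set $\{(\chi(y),y,0)\}$. Discard the values of $y$ that come from pieces of dimension less than $d$, from nonsmooth points of $\chi$, or from the sets $Y_0$ of Proposition 2.5. At the remaining points, (3.3) holds with $\dot x=\nabla\chi(y)\dot y$ and $\dot u=0$ for every $\dot y$. This gives the formula.

Under the additional assumption, $(w,x^*)\mapsto x^*$ is injective on the $n$-dimensional subspace from Theorem 3.1(ii). Hence it is onto $X$.

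For (ii), discard the projection of $\Sigma$ to the $(v,y)$-space and the critical values of this projection on $\Gamma\setminus\Sigma$. Over the remaining parameters, $\Gamma$ is locally the graph of a $\mathcal C^1$ mapping $\chi$. By (3.5), $R(a,\lambda)$ consists exactly of the triples satisfying (3.3) on the tangent space of this graph. $\triangle$

Write $\pi=(v,y)$. Recall that $S$ is *Lipschitz-like* around $(\bar\pi,\bar x)$ with modulus $\kappa$ if there is a neighborhood $U$ of $\bar x$ such that

$$S(\pi)\cap U\subset S(\pi')+\kappa\|\pi-\pi'\|\mathbb B\quad\text{for all }\pi,\pi'\text{ near }\bar\pi.$$

The infimum of such moduli is the *exact Lipschitzian bound*. The sufficient conditions in [17, 22] assume second-order qualification conditions. The next result needs none, and it applies to any reference point, including points of $\Sigma$.

**Theorem 6.2 (characterization of the Lipschitz-like property).** *Under the standing assumptions, let $\Gamma$ be locally closed around $\bar a=(\bar x,\bar y,\bar v)\in\Gamma$. Then $S$ is Lipschitz-like around $(\bar\pi,\bar x)$ if and only if both of the following conditions hold.*

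**(a)** *For every $(\pi,x)\in\operatorname{gph}S$ near $(\bar\pi,\bar x)$, we have $\operatorname{dist}(x;S(\pi'))\to0$ as $\pi'\to\pi$.*

**(b)** *There are $\kappa\ge0$ and a definable set $\Sigma'$ with $\dim\Sigma'<n+d$ such that every $a\in\Gamma\setminus\Sigma'$ near $\bar a$ has a multiplier $\lambda$ with*

$$\|(w,y^*)\|\le\kappa\|x^*\|\quad\text{for all }(w,x^*,y^*)\in R(a,\lambda).\tag{6.2}$$

*In this case the exact Lipschitzian bound is the infimum of the constants $\kappa$ admissible in* (b).

**Proof.** Let $S$ be Lipschitz-like with modulus $\kappa$. Then (a) is immediate. Take $a\in\Gamma\setminus\Sigma$ near $\bar a$. For each direction $\dot\pi=(\dot v,\dot y)$, the Lipschitz-like property provides a tangent vector $(\dot x,\dot y,\dot v)$ to $\Gamma$ at $a$ with $\|\dot x\|\le\kappa\|\dot\pi\|$. By (3.5), every triple in $R(a,\lambda)$ satisfies

$$\langle(w,-y^*),\dot\pi\rangle=\langle x^*,\dot x\rangle\le\kappa\|x^*\|\,\|\dot\pi\|.$$

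This proves (b) with $\Sigma'=\Sigma$, for every multiplier.

Conversely, assume (a) and (b), and enlarge $\Sigma'$ to contain $\Sigma$. At points of $\Gamma\setminus\Sigma'$ near $\bar a$, the set $R(a,\lambda)$ is an $n$-dimensional subspace. By (6.2), it projects bijectively onto the $x^*$-space. Hence (3.3) and (6.2) imply

$$\|\dot x\|\le\kappa\|\dot\pi\|\quad\text{for all tangent vectors to }\Gamma\text{ at these points.}\tag{6.3}$$

Choose $\rho,\delta>0$ with $2\kappa\delta<\rho$ so that (a), (6.3), and closedness hold on a neighborhood of the set where $\|x-\bar x\|\le2\rho$ and $\|\pi-\bar\pi\|\le\delta$. Let $\Pi_0$ be the projection of $\Sigma'$ to the $\pi$-space. Fix $\pi,\pi'$ in the open $\delta$-ball and $x\in S(\pi)$ with $\|x-\bar x\|\le\rho$. Put $\pi_t=\pi+t(\pi'-\pi)$.

Assume first that the segment $[\pi,\pi']$ meets $\Pi_0$ in finitely many points. By closedness, there is a largest $\tau\in[0,1]$ for which some $x_\tau\in S(\pi_\tau)$ satisfies

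$$\|x_\tau-x\|\le\kappa\tau\|\pi'-\pi\|.$$

Suppose that $\tau<1$. By (a) and curve selection, there is a definable curve $x(t)\in S(\pi_t)$, defined for $t>\tau$ near $\tau$, with $x(t)\to x_\tau$ as $t\downarrow\tau$. On a smaller interval it is $\mathcal C^1$ and $\pi_t\notin\Pi_0$. Then (6.3) gives $\|\dot x(t)\|\le\kappa\|\pi'-\pi\|$, contradicting the maximality of $\tau$. Hence $\tau=1$, and

$$\operatorname{dist}(x;S(\pi'))\le\kappa\|\pi'-\pi\|.\tag{6.4}$$

Since $\dim\Pi_0<n+d$, the unit directions of rays from $\pi$ that meet $\Pi_0$ in an infinite set form a set of dimension less than $n+d-1$. Thus (6.4) holds for a dense set of $\pi'$, and by closedness for all $\pi'$. So $S$ is Lipschitz-like with modulus $\kappa$. The two implications together give the formula for the exact bound. $\triangle$

Condition (a) is purely qualitative. It holds whenever $S$ has a continuous single-valued localization, for which Benko and Rockafellar [1, Theorem 1.1] give general sufficient conditions. Their criterion for passing from continuity to Lipschitz continuity [1, Theorem 1.2] involves graphical derivatives of the solution mapping itself. For definable data, (6.2) expresses this step through the second-order subdifferentials of the data. By (3.5), one multiplier and one Hessian subspace per term suffice at each generic point.

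## 7 Concluding Remarks

For definable data in finite dimensions, regularity and second-order qualification conditions matter only on a lower-dimensional part of the subdifferential graph. Elsewhere every existing multiplier gives the exact second-order subdifferential. This generic exactness, together with tangential exactness on the remaining strata, yields semismooth Jacobians and exact Lipschitzian bounds at arbitrary reference points, in the settings of Sections 5 and 6.

Two questions are left open. Example 4.1 uses unbounded negative curvature, and we do not know whether the pointwise upper chain rule holds under (1.2) for all nonconvex piecewise linear functions. Our dimension count is also finite-dimensional. An extension to the Banach space framework of [22] would need a substitute for it.

## References

[1] M. Benko and R. T. Rockafellar, Variational sufficiency and solution stability in optimization, preprint, arXiv:2602.18796 (2026).

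[2] J. Bolte, A. Daniilidis and A. S. Lewis, Tame functions are semismooth, *Math. Program.* **117** (2009), 5–19.

[3] J. Bolte, A. Daniilidis, A. S. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* **18** (2007), 556–572.

[4] J. Bolte, T. Le, E. Pauwels and A. Silveti-Falls, Nonsmooth implicit differentiation for machine learning and optimization, *Adv. Neural Inf. Process. Syst.* **34** (2021).

[5] J. Bolte and E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, *Math. Program.* **188** (2021), 19–51.

[6] D. Davis and D. Drusvyatskiy, Conservative and semismooth derivatives are equivalent for semialgebraic maps, *Set-Valued Var. Anal.* **30** (2022), 453–463.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.

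[9] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, The dimension of semialgebraic subdifferential graphs, *Nonlinear Anal.* **75** (2012), 1231–1245.

[10] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* **26** (2016), 513–534.

[11] D. Drusvyatskiy and A. S. Lewis, Semi-algebraic functions have small subdifferentials, *Math. Program.* **140** (2013), 5–29.

[12] H. Gfrerer and J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, *J. Math. Anal. Appl.* **508** (2022), 125895.

[13] H. Gfrerer and J. V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, preprint, arXiv:2602.05684 (2026).

[14] V. Guillemin and S. Sternberg, *Semi-Classical Analysis*, International Press, Boston, 2013.

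[15] J. Han and D. Sun, Newton and quasi-Newton methods for normal maps with polyhedral sets, *J. Optim. Theory Appl.* **94** (1997), 659–676.

[16] M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, Berlin, 1990.

[17] A. B. Levy and B. S. Mordukhovich, Coderivatives in parametric optimization, *Math. Program.* **99** (2004), 311–327.

[18] A. B. Levy, R. A. Poliquin and R. T. Rockafellar, Stability of locally optimal solutions, *SIAM J. Optim.* **10** (2000), 580–604.

[19] X. Li, D. Sun and K.-C. Toh, On the efficient computation of a generalized Jacobian of the projector over the Birkhoff polytope, *Math. Program.* **179** (2020), 419–446.

[20] A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Parabolic regularity in geometric variational analysis, *Trans. Amer. Math. Soc.* **374** (2021), 1711–1763.

[21] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

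[22] B. S. Mordukhovich, N. M. Nam and N. T. Y. Nhi, Partial second-order subdifferentials in variational analysis and optimization, *Numer. Funct. Anal. Optim.* **35** (2014), 1113–1151.

[23] B. S. Mordukhovich and R. T. Rockafellar, Second-order subdifferential calculus with applications to tilt stability in optimization, *SIAM J. Optim.* **22** (2012), 953–986.

[24] R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
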